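\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ut}{u^\dagger}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\newcommand{\tb}{\tau_{\rm b}}
\newcommand{\tv}{\tau_{\rm v}}
\newcommand{\btb}{\bar\tau_{\rm b}}
\newcommand{\btv}{\bar\tau_{\rm v}}
\newcommand{\Ib}{\bar I_n^{\rm bias}}
\newcommand{\Iv}{\bar I_n^{\rm var}}
\newcommand{\paren}[1]{\left(#1\right)}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ran}{Ran}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assume}{Assumption}

\title[An Energy Proof for Averaged 3DVAR]{An Energy Proof of the Convergence
of Iterate Averaged 3DVAR for Linear Inverse Problems}
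\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The 3DVAR filter can be applied to repeated noisy observations of a linear
inverse problem. Jones \& Simpson (2022), \cite{JS}, obtained mean square
convergence rates for the average of its iterates, valid at every value of the
regularization parameter. Their argument uses spectral calculus for a
preconditioned forward operator and repeated comparisons between fractional
powers of operators that need not commute.

We derive the same rates, for the full range of parameters, from one elementary
energy inequality for the filter run on constant data. This inequality controls
both the bias and the variance, with explicit constants. A comparison of
fractional powers is needed only to restate the size of the initial error in
the normalization of Jones \& Simpson, and we include its short proof. The
argument also removes a loss in their rate for a tuned parameter.
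\end{abstract}

\maketitle

\section{Introduction}

Let $A:X\to Y$ be a compact operator between real separable Hilbert spaces. We
consider the recovery of $\ut\in X$ from the observations
\begin{equation}
\label{e:data}
y_k = A\ut+\eta_k,\qquad k=1,2,\ldots,
\end{equation}
where the $\eta_k\sim N(0,\gamma^2I)$ are independent white noises.

Iglesias, Lin, Lu, \& Stuart, \cite{ILLS}, analyzed the Kalman filter and 3DVAR
as online methods for \eqref{e:data}; see \cite{LNW} for continuous time. With
a fixed regularization parameter, 3DVAR does not converge, since each step
injects the same amount of noise. Jones \& Simpson, \cite{JS}, showed that
averaging the iterates, in the manner of Polyak \& Juditsky, \cite{PJ}, repairs
this. Our purpose is to give a simpler, self-contained proof of their main
theorem.

\subsection{The Filtering Algorithm}

Given $u_0\in X$, a parameter $\alpha>0$, and a covariance operator $\Sigma$,
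the 3DVAR iterates and their averages are
\begin{equation}
\label{e:3dvar}
u_k=u_{k-1}+\calK(y_k-Au_{k-1}),\qquad \bar u_n=\frac1n\sum_{k=1}^n u_k,
\end{equation}
with the gain
\begin{equation}
\label{e:gain}
\calK=(A^\ast A+\alpha\Sigma^{-1})^{-1}A^\ast
     =\Sigma A^\ast(A\Sigma A^\ast+\alpha I)^{-1}.
\end{equation}
The two forms agree because
$(A^\ast A+\alpha\Sigma^{-1})\Sigma A^\ast=A^\ast(A\Sigma A^\ast+\alpha I)$.
When $\Sigma$ is trace class, so is $\calK$, and the iterates are $X$-valued
random variables. We write $v_k=u_k-\ut$ for the error.

\subsection{Key Assumptions and Prior Results}

The hypotheses are those of \cite{ILLS,JS}.

\begin{assume}
\label{a1}
~
\begin{enumerate}
\item $\Sigma$ is self-adjoint and trace class, with an orthonormal eigenbasis
$\{\varphi_i\}$ and eigenvalues $\sigma_i>0$. For real $r$, set
\[
\|x\|_r^2=\|\Sigma^{\frac r2}x\|^2=\sum_i\sigma_i^r\inner{x}{\varphi_i}^2
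\in[0,\infty].
\]
\item For some $C>1$ and $\nu>0$,
\begin{equation}
\label{e:link}
C^{-1}\|x\|_\nu\le\|Ax\|\le C\|x\|_\nu,\qquad x\in X.
\end{equation}
\item $\|v_0\|_{-s}<\infty$ for some $s\in[0,\nu+2]$.
\end{enumerate}
\end{assume}

The operators $\Sigma$ and $A^\ast A$ are not assumed to commute. In this
setting, Jones \& Simpson proved

\begin{thm}[Theorem 1.6 of \cite{JS}]
\label{t:JS}
Let Assumption \ref{a1} hold, and let $t\in[0,\nu]$ and $\tv\in[0,1]$ be such
that $\Sigma^{t+1-\tv(1+\nu)}$ is trace class. Then
\[
\E[\|\bar u_n-\ut\|_t^2]\lesssim
\paren{\frac n\alpha}^{-\frac{s+t}{1+\nu}}\|z_0\|^2
+\frac{\gamma^2}{\alpha}\Tr(\Sigma^{t+1-\tv(1+\nu)})
\paren{\frac n\alpha}^{-\tv},
\]
where, with $B=A\Sigma^{\frac12}$, the vector $z_0$ is defined by
\begin{equation}
\label{e:z0}
\Sigma^{-\frac12}v_0=(B^\ast B)^{\frac{s-1}{2(1+\nu)}}z_0.
\end{equation}
\end{thm}

They also treated a commuting case, in which neither $t$ nor the smoothness is
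bounded above.

\begin{assume}
\label{a2}
There is an orthonormal basis $\{\varphi_i\}$ with
$\Sigma\varphi_i=\sigma_i\varphi_i$ and $A^\ast A\varphi_i=a_i^2\varphi_i$, and,
for some $\eps,p>0$ and $\beta\ge0$,
\[
\sigma_i\asymp i^{-1-2\eps},\qquad a_i\asymp i^{-p},\qquad
\sum_i i^{2\beta}\inner{v_0}{\varphi_i}^2<\infty.
\]
\end{assume}

\begin{thm}[Theorem 1.7 of \cite{JS}]
\label{t:JSdiag}
Let Assumption \ref{a2} hold, let $t\ge0$, and set
\begin{equation}
\label{e:taubar}
\btb=\frac{t(1+2\eps)+2\beta}{2(1+2\eps+2p)},\qquad
\btv=\frac{t(1+2\eps)+2\eps}{1+2\eps+2p}.
\end{equation}
For $\tb,\tv\in[0,1]$ with $\tb\le\btb$ and $\tv<\btv$,
\[
\E[\|\bar u_n-\ut\|_t^2]\lesssim\paren{\frac n\alpha}^{-2\tb}
+\frac{\gamma^2}{\alpha}\paren{\frac n\alpha}^{-\tv}.
\]
\end{thm}

The only earlier proof of Theorem \ref{t:JS} that we know is the one in
\cite{JS}, which builds on \cite{ILLS}. It conjugates the iteration by
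$\Sigma^{\frac12}$ and expresses the bias and variance through rational
functions of $B^\ast B$. It then uses weighted bounds on these functions, a
trace inequality for operator products, and, at three different exponents, an
equivalence between powers of $B^\ast B$ and powers of $\Sigma$. That
equivalence is a form of the Heinz inequality, \cite{Heinz}. This is the
standard approach to regularization in Hilbert scales; see Natterer,
\cite{Natterer}, Section 8.4 of \cite{EHN}, and, for implicit iterations, Jin \&
Tautenhahn, \cite{JT}.

\subsection{Main Results}

We prove Theorem \ref{t:JS} in the following explicit form, which measures the
initial error in the norm that appears in Assumption \ref{a1}.

\begin{thm}
\label{t:main}
Under the hypotheses of Theorem \ref{t:JS}, for all $n\ge1$ and $\alpha>0$,
\[
\E[\|\bar u_n-\ut\|_t^2]\le
25C^4\paren{\frac n\alpha}^{-\frac{s+t}{1+\nu}}\|v_0\|_{-s}^2
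+4C^2\frac{\gamma^2}{\alpha}\Tr(\Sigma^{t+1-\tv(1+\nu)})
\paren{\frac n\alpha}^{-\tv}.
\]
\end{thm}

The idea is to write the error in terms of the response of the filter to
\emph{constant} data. After averaging, each $\eta_k$ enters through this
response. The low frequencies of $v_0$ act as a perturbation of the first
observation, and its high frequencies act as a common shift of all the
observations, so they enter in the same way. It remains to bound the response,
and this follows from the decrease of the data misfit at each step. The
operator $B$ does not appear, and none of the tools listed after Theorem
\ref{t:JSdiag} is used.

The classical argument showing that $z_0$ exists also gives
$\|v_0\|_{-s}\le C\|z_0\|$. It does not involve the filter, and we give it in
full in Section \ref{s:z0}. Thus Theorem \ref{t:JS} holds with implied constant
$25C^6$. Theorem \ref{t:JSdiag} takes a few more lines. Since our variance bound
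holds mode by mode, we also obtain

\begin{cor}
\label{c:minimax}
Suppose that either
\begin{itemize}
\item Assumption \ref{a1} holds with $\sigma_i\asymp i^{-1-2\eps}$, $\eps>0$,
and $t\in[0,\nu]$, in which case we set $2p=\nu(1+2\eps)$ and
$2\beta=s(1+2\eps)$; or
\item Assumption \ref{a2} holds, $t\ge0$, $\btb\le1$, and $\btv<1$.
\end{itemize}
For fixed $\gamma$, the choice $\alpha=n^{\frac{2\beta-2\eps}{1+2p+2\beta}}$
gives
\[
\E[\|\bar u_n-\ut\|_t^2]\lesssim n^{-\frac{t(1+2\eps)+2\beta}{1+2p+2\beta}}.
\]
\end{cor}

This is the rate of the optimally tuned spectral cutoff in Theorem 1.8 of
\cite{JS}. For averaged 3DVAR, Corollary 1.9 of \cite{JS} reaches it up to an
arbitrarily small loss in the exponent, in the commuting case.

The individual ingredients have precedents. The energy inequality is the basic
a priori estimate for the implicit Euler discretization of a gradient flow,
\cite{AGS}. For Tikhonov regularization with deterministic noise, rates have
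been proved without spectral calculus of the forward operator by Andreev et
al., \cite{AEHQS}, and, in Hilbert scales, by Egger \& Hofmann, \cite{EH}, and
Hofmann \& Math\'e, \cite{HM}. The last of these is closest in method: it
approximates a rough solution by a smooth auxiliary element and interpolates
between the misfit and the penalty. Our splitting of $v_0$ is an approximate
source condition, as in \cite{HDK}, verified by the duality argument behind
Douglas's range inclusion lemma, \cite{Douglas}. What we add is the reduction of
the averaged filter, for all $s$ at once, to a single estimate.

\subsection{Outline}

Section \ref{s:prelim} contains the error decomposition and the energy
inequality. Theorem \ref{t:main} is proved in Section \ref{s:general}. The rest
of Section \ref{s:analysis} deduces Theorem \ref{t:JS}, Theorem \ref{t:JSdiag},
and Corollary \ref{c:minimax}, in that order. Section \ref{s:disc} comments on
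the hypotheses.

\section{Preliminary Results}
\label{s:prelim}

From now on, parts (1) and (2) of Assumption \ref{a1} are in force. Fix $n$ and
$\alpha$, and define
\[
h=\frac\alpha n,\qquad \delta=h^{\frac1{1+\nu}},\qquad T=I-\calK A,\qquad
G_k=\sum_{j=0}^{k-1}T^j\calK.
\]
Thus $G_ky$ is the $k$-th iterate of \eqref{e:3dvar} when the filter starts from
zero and every observation equals $y$. Solving $v_k=Tv_{k-1}+\calK\eta_k$ and
averaging,
\begin{equation}
\label{e:decomp}
\bar u_n-\ut=\Ib+\Iv,\qquad
\Ib=\frac1n\sum_{k=1}^nT^kv_0,\qquad
\Iv=\frac1n\sum_{k=1}^nG_k\eta_{n+1-k}.
\end{equation}
We have $\calK A=I-T$ and, by the second form of \eqref{e:gain},
$T\Sigma A^\ast=\alpha\calK$. Hence
\begin{equation}
\label{e:ident}
T^k=I-G_kA,\qquad \frac1n\sum_{k=1}^nT^k\Sigma A^\ast=hG_n.
\end{equation}

The following is the only estimate on the filter that Theorem \ref{t:main}
requires.

\begin{lem}
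\label{l:energy}
For $y\in Y$, $1\le k\le n$, and $r\in[-1,\nu]$,
\[
\|G_ky\|_r\le2C\delta^{\frac{r-\nu}2}\|y\|.
\]
\end{lem}

\begin{proof}
Let $x_j=G_jy$, with $x_0=0$. Denote the residuals by $e_j=y-Ax_j$ and the steps
by $d_j=x_j-x_{j-1}=\calK e_{j-1}$. As $e_{j-1}=e_j+Ad_j$, the first form of
\eqref{e:gain} reads $\alpha\Sigma^{-1}d_j=A^\ast e_j$, and so
\[
\|e_{j-1}\|^2\ge\|e_j\|^2+2\inner{e_j}{Ad_j}=\|e_j\|^2+2\alpha\|d_j\|_{-1}^2.
\]
Sum over $j\le k$. Since $\|x_k\|_{-1}^2\le n\sum_{j\le k}\|d_j\|_{-1}^2$ by
Cauchy--Schwarz, we get
\begin{equation}
\label{e:energy}
\|y-Ax_k\|^2+h\|x_k\|_{-1}^2\le\|y\|^2.
\end{equation}
In particular $\|Ax_k\|\le2\|y\|$, and expanding the square gives
\[
\|Ax_k\|^2+h\|x_k\|_{-1}^2\le2\inner{y}{Ax_k}\le4\|y\|^2.
\]
Finally, $(\sigma_i/\delta)^r\le(\sigma_i/\delta)^\nu+(\sigma_i/\delta)^{-1}$
because $-1\le r\le\nu$. With \eqref{e:link}, this yields
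\[
\delta^{\nu-r}\|x_k\|_r^2\le\|x_k\|_\nu^2+h\|x_k\|_{-1}^2\le4C^2\|y\|^2.
\qedhere
\]
\end{proof}

\section{Analysis of the Infinite Dimensional Problem}
\label{s:analysis}

\subsection{General Case}
\label{s:general}

We apply Lemma \ref{l:energy} first to the bias and then to the variance.

\begin{prop}
\label{p:bias}
Under Assumption \ref{a1}, for $t\in[0,\nu]$,
\[
\|\Ib\|_t\le5C^2\delta^{\frac{s+t}2}\|v_0\|_{-s}.
\]
\end{prop}

\begin{proof}
Write $v_0=\ell+w$, where $\ell$ is the projection of $v_0$ onto the finitely
many $\varphi_i$ with $\sigma_i\ge\delta$. Set
$\rho=\delta^{\frac{s+\nu}2}\|v_0\|_{-s}$. Since $s+t\ge0$ and $s\le\nu+2$,
comparing the series term by term gives
\begin{equation}
\label{e:split}
\|w\|_t\le\delta^{\frac{t-\nu}2}\rho,\qquad
\|w\|_\nu\le\rho,\qquad
h\|\ell\|_{-\nu-2}\le\rho.
\end{equation}
By \eqref{e:link}, $\|Aw\|\le C\rho$ and, for every $x\in X$,
\[
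|\inner{\Sigma^{-1}\ell}{x}|\le\|\ell\|_{-\nu-2}\|x\|_\nu
\le Ch^{-1}\rho\|Ax\|.
\]
So $Ax\mapsto\inner{\Sigma^{-1}\ell}{x}$ is a bounded linear functional on
$\Ran(A)$. Its Riesz representative $g\in\overline{\Ran(A)}$ satisfies
$\ell=\Sigma A^\ast g$ and $\|hg\|\le C\rho$. Now \eqref{e:ident} gives
\[
\Ib=w-\frac1n\sum_{k=1}^nG_k(Aw)+G_n(hg).
\]
By \eqref{e:split} and Lemma \ref{l:energy} with $r=t$, the $t$-norm of the
right side is at most $(1+2C^2+2C^2)\delta^{\frac{t-\nu}2}\rho$.
\end{proof}

\begin{prop}
\label{p:var}
For every $i$ and every $\tau\in[0,1]$,
\[
\E[\inner{\Iv}{\varphi_i}^2]\le
4C^2\frac{\gamma^2}{\alpha}h^\tau\sigma_i^{1-\tau(1+\nu)}.
\]
\end{prop}

\begin{proof}
Take $r=\tau(1+\nu)-1\in[-1,\nu]$, so that $\delta^{r-\nu}=h^{\tau-1}$. For every
$y\in Y$ we have $\inner{G_ky}{\varphi_i}^2\le\sigma_i^{-r}\|G_ky\|_r^2$. Lemma
\ref{l:energy} therefore gives
$\|G_k^\ast\varphi_i\|^2\le4C^2h^{\tau-1}\sigma_i^{-r}$ for $k\le n$. The
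$\eta_k$ are independent, so
\[
\E[\inner{\Iv}{\varphi_i}^2]
=\frac{\gamma^2}{n^2}\sum_{k=1}^n\|G_k^\ast\varphi_i\|^2
\le4C^2\frac{\gamma^2}{nh}h^{\tau}\sigma_i^{-r},
\]
and $nh=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Multiply the bound of Proposition \ref{p:var}, at $\tau=\tv$, by $\sigma_i^t$
and sum over $i$. For any $t\ge0$, this gives
\begin{equation}
\label{e:var}
\E[\|\Iv\|_t^2]\le
4C^2\frac{\gamma^2}{\alpha}h^{\tv}\Tr(\Sigma^{t+1-\tv(1+\nu)}).
\end{equation}
As $\Ib$ is deterministic and $\Iv$ is centered, the mean square error equals
$\|\Ib\|_t^2+\E[\|\Iv\|_t^2]$. Proposition \ref{p:bias} bounds the first term.
\end{proof}

\subsection{Normalization of the Initial Error}
\label{s:z0}

To recover the wording of Theorem \ref{t:JS}, we compare the two numbers
$\|v_0\|_{-s}$ and $\|z_0\|$, neither of which depends on $n$, $\alpha$, or
$\gamma$. The argument is the classical proof of the Heinz inequality by
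quadratic $K$-functionals; compare \cite{LM}.

\begin{proof}[Proof of Theorem \ref{t:JS}]
Let $P$ be a compact, self-adjoint, positive, injective operator on $X$. For
$0<a<1$,
\[
\int_0^\infty\inf_{\xi\in X}\left\{\inner{P\xi}{\xi}+\mu\|x-\xi\|^2\right\}
\mu^{a-2}\,d\mu
=\|P^{\frac a2}x\|^2\int_0^\infty\frac{\mu^{a-1}}{1+\mu}\,d\mu,
\]
because, in an eigenbasis of $P$ with eigenvalues $\lambda_i$, the infimum is
$\sum_i\frac{\lambda_i\mu}{\lambda_i+\mu}x_i^2$. Hence $\|P^{\frac a2}x\|$ is
nondecreasing in $P$, as it plainly is for $a=0$ and $a=1$. It follows that, for
$a\in[0,1]$,
\[
\|P^{-\frac a2}x\|=\sup\{\inner{x}{\xi}:\|P^{\frac a2}\xi\|\le1\}\in[0,\infty]
\]
is nonincreasing in $P$. By \eqref{e:link},
$C^{-2}\Sigma^{1+\nu}\le B^\ast B\le C^2\Sigma^{1+\nu}$, and therefore
\begin{equation}
\label{e:heinz}
C^{-1}\|x\|_{a(1+\nu)}\le\|(B^\ast B)^{\frac a2}x\|\le C\|x\|_{a(1+\nu)},
\qquad|a|\le1.
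\end{equation}
Take $a=\frac{1-s}{1+\nu}$ and $x=\Sigma^{-\frac12}v_0$, so that
$\|x\|_{a(1+\nu)}=\|v_0\|_{-s}$ and \eqref{e:z0} says
$z_0=(B^\ast B)^{\frac a2}x$. (If $s<1$, then $x$ lies in the completion of $X$
under $\|\cdot\|_{1-s}$, where \eqref{e:z0} has to be read. Both
$(B^\ast B)^{\frac a2}$ and \eqref{e:heinz} extend to this space by continuity.)
Thus $z_0\in X$ exists and $\|v_0\|_{-s}\le C\|z_0\|$. Insert this in Theorem
\ref{t:main}.
\end{proof}

\begin{rem}
This step is forced by the presence of $z_0$ in the statement. Take
$s=t=\tv=0$ in Theorem \ref{t:JS}, fix $n$, and let $\alpha\to\infty$. Then
$\calK\to0$, and the theorem gives $\|v_0\|\lesssim\|z_0\|$. Up to the constant,
this is the lower bound in \eqref{e:heinz} at $a=\frac1{1+\nu}$.
\end{rem}

\subsection{Simultaneous Diagonalization}

\begin{proof}[Proof of Theorem \ref{t:JSdiag}]
Parts (1) and (2) of Assumption \ref{a1} hold with $\nu=2p/(1+2\eps)$, so
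\eqref{e:var} applies. Its trace is finite exactly when $\tv<\btv$. For the
bias, $T\varphi_i=(1+\sigma_ia_i^2/\alpha)^{-1}\varphi_i$, and comparison with
the full geometric series gives
\[
\frac1n\sum_{k=1}^n\paren{1+\frac{\sigma_ia_i^2}{\alpha}}^{-k}
\le\min\left\{1,\frac{h}{\sigma_ia_i^2}\right\}
\le\paren{\frac{h}{\sigma_ia_i^2}}^{\tb}.
\]
Since $\tb\le\btb$, we have
$\sigma_i^t(\sigma_ia_i^2)^{-2\tb}\lesssim i^{2\beta}$. Thus
\begin{equation}
\label{e:diagbias}
\|\Ib\|_t^2\lesssim h^{2\tb}\sum_ii^{2\beta}\inner{v_0}{\varphi_i}^2,
\end{equation}
and the sum is finite by assumption.
\end{proof}

\subsection{Minimax Analysis}

Proposition \ref{p:var} allows a different $\tau$ in each mode. We can therefore
split the variance at a cutoff index, as is usual in diagonal models,
\cite{KVZ}, even when the operators do not commute.

\begin{proof}[Proof of Corollary \ref{c:minimax}]
Let $\kappa=t(1+2\eps)+2\eps$, $m=1+2\eps+2p$, and $N=h^{-1/m}$. In both cases
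$0<\kappa<m$, $\sigma_i^{t+1}\asymp i^{-1-\kappa}$, and
$\sigma_i^{1+\nu}\asymp i^{-m}$. Use Proposition \ref{p:var} with $\tau=1$ for
$i\le N$ and with $\tau=0$ for $i>N$:
\[
\E[\|\Iv\|_t^2]\lesssim\frac{\gamma^2}{\alpha}
\paren{N^{-m}\sum_{i\le N}i^{m-1-\kappa}+\sum_{i>N}i^{-1-\kappa}}
\lesssim\frac{\gamma^2}{\alpha}N^{-\kappa}.
\]
Proposition \ref{p:bias} in the first case, and \eqref{e:diagbias} with
$\tb=\btb$ in the second, give $\|\Ib\|_t^2\lesssim N^{-t(1+2\eps)-2\beta}$. For
the stated $\alpha$, we have $N=n^{1/(1+2p+2\beta)}$ and
$\alpha=N^{2\beta-2\eps}$. Both terms are then of the claimed order.
\end{proof}

\section{Discussion}
\label{s:disc}

Inequality \eqref{e:energy} accounts for the role of $n/\alpha$. It is the same
bound that one gets for the minimizer of the Tikhonov functional
$\|y-Ax\|^2+h\|x\|_{-1}^2$ by comparing with $x=0$. Up to $n$ steps of 3DVAR at
parameter $\alpha$ thus obey the stability estimate of one Tikhonov step at
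parameter $\alpha/n$, and averaging expresses the error through such steps.

The proof of Theorem \ref{t:main} also shows where each hypothesis enters. The
upper bound in \eqref{e:link} is used only to estimate $\|Aw\|$, and the noise
enters only through its first two moments. The restriction $s\le\nu+2$ comes
from the last inequality in \eqref{e:split}. The restrictions $t\le\nu$ and
$\tv\in[0,1]$ both come from the range $r\in[-1,\nu]$ in Lemma \ref{l:energy},
whose endpoints correspond to the penalty and the misfit. We have proved upper
bounds only, and have not addressed the question, raised in \cite{JS}, of their
sharpness at fixed $\alpha$ when the operators do not commute.

\end{document}
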